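\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ca}{\mathcal{A}}
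\newcommand{\cg}{\mathcal{G}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\ran}{\mathcal{R}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Two-sided randomized GSVD for general Tikhonov regularization with an
optimal number of products with the regularization matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sided randomized generalized singular value decomposition (GSVD) replaces
a large Tikhonov problem by a small one that serves many values of the
regularization parameter. The error bound of Xu, Shen and Bai for this reduction
has one term of first order in the sampling tolerance and another, caused by the
regularization matrix $L$, that does not tend to zero. We change the two bases
so that the first term becomes quadratic and the second falls below any
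prescribed level, while $L$ is still used only through matrix--vector products.
We also determine the cost of this accuracy, including the leading constant.
Accuracy $\delta$ on a whole parameter interval takes
$(1+o(1))\alpha^{-1}\sum_{j=0}^{\ell-1}(\log(1/\delta)-\beta j)_+$ products with
each of $L$ and $L^T$, and no randomized algorithm can do with fewer in the worst
case. Here $\ell$ is the size of the sketch, $\alpha$ is a Chebyshev rate, and
$\beta$ is an explicit function of the interval. For large $\ell$, the optimal
error after $T$ products is therefore $\exp(-(1+o(1))\sqrt{2\alpha\beta T})$.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ be a large matrix whose singular values tend to zero
without a gap, and let $\bb\in\R^m$. A stable approximate solution of the
discrete ill-posed problem $A\bx=\bb$ is commonly computed from the general
Tikhonov problem
\begin{equation}\label{tik}
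\min_{\bx\in\R^n}\|A\bx-\bb\|^2+\lambda^2\|L\bx\|^2,
\end{equation}
with $L\in\R^{p\times n}$ and $\lambda>0$. We assume that $\{A,L\}$ is a
Grassmann matrix pair (GMP), that is, $[A^T,L^T]^T$ has rank $n$. The minimizer
is then
\[
\bx_\lambda=(A^TA+\lambda^2L^TL)^{-1}A^T\bb=\ca^\dag[\bb^T,\mathbf 0^T]^T,
\qquad \ca=[A^T,\lambda L^T]^T .
\]
A good $\lambda$ is seldom known beforehand, so one wants $\bx_\lambda$ for all
$\lambda$ in an interval $[\lambda_-,\lambda_+]$. For problems of moderate size
the GSVD of $\{A,L\}$ provides this \cite{Hansen}.

Several randomized substitutes are available for large problems. Xiang and Zou
\cite{XZ} and Wei, Xie and Zhang \cite{WXZ} compress the pair on one side before
computing a GSVD. Jia and Yang \cite{JY} combine a randomized SVD with inner
iterations. Ito and Jin \cite{IJ} obtain error estimates after a transformation
to standard form, which requires a weighted pseudoinverse of $L$. Joint
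bidiagonalization \cite{KHE}, generalized Krylov methods \cite{LRV} and their
recent sketched versions \cite{PP} need only products with $L$ and $L^T$. For
$L=I$, shift invariance lets one Krylov space serve all parameters at once
\cite{CHLZ}, but a general $L$ destroys this property. For a single linear
system of condition number $\kappa$, the optimal number of products is now known
to be of order $\kappa\log(1/\delta)$ \cite{DEM,Shamir}. We know of no
corresponding result for an interval of parameters in \eqref{tik}.

Our starting point is the work of Xu, Shen and Bai \cite{XSB}. They use uniform
random sampling to construct matrices $P$ and $Q$ with orthonormal columns,
compute the GSVD of $\{P^TAQ,LQ\}$, and return
\begin{equation}\label{xR}
\bx_\lambda^R=Q\begin{bmatrix}P^TAQ\\ \lambda LQ\end{bmatrix}^\dag
\begin{bmatrix}P^T\bb\\ \mathbf 0\end{bmatrix}.
\end{equation}
For sampling tolerance $\epsilon$ and $m\ge n$, their main theorem
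\cite[Theorem 5.4]{XSB} reads
\begin{equation}\label{old}
\frac{\|\bx_\lambda^R-\bx_\lambda\|}{\|\bx_\lambda\|}\le
\epsilon\Big(\frac{1+\sqrt5}{2}\xi^2\nu_\lambda
+\sqrt2\,\xi\|\ca^\dag\|\nu_\lambda\Big)
+\frac{1+\sqrt5}{2}\lambda\gamma_1\xi^2\nu_\lambda,
\end{equation}
where
\begin{equation}\label{xi}
\xi=\big\|\big([(P^TA)^T,\lambda L^T]^T\big)^\dag\big\|,\qquad
\nu_\lambda=\|\bb\|/\|\bx_\lambda\|,\qquad \gamma_1=\|L(I-QQ^T)\|.
\end{equation}
Their bound for $m<n$ also contains $\gamma_1$. The last term in \eqref{old}
does not vanish with $\epsilon$. No sharper analysis can remove it, because with
their $Q$ the relative error can stay close to one (Example \ref{ex1}).

In this paper we keep formula \eqref{xR}, add $\bb$ to the range of $P$, and
construct a different $Q$ from products with $L$ and $L^T$. For matrices of any
shape and a prescribed $\delta$ we obtain
\begin{equation}\label{new}
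\frac{\|\bx_\lambda^R-\bx_\lambda\|}{\|\bx_\lambda\|}\le
\epsilon^2\xi^2+\delta\,\xi\nu_\lambda
\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].
\end{equation}
The first term is at most one ninth of the square of the first term in
\eqref{old}. Our main result is the exact asymptotic cost of the second term.
Let $\ell$ be the number of columns of $P$, and let $\kappa>1$ be the condition
number bound in \eqref{kappa} below. One can take $\kappa={\rm cond}(L)$ when
$L$ has full column rank, and a finite $\kappa$ exists whenever $\{P^TA,L\}$ is
a GMP. Put
\begin{equation}\label{rates}
\rho=\frac{\lambda_+}{\lambda_-}>1,\qquad
\alpha=\log\frac{\kappa+1}{\kappa-1},\qquad
\beta=\pi\frac{K(1/\rho)}{K(\sqrt{1-\rho^{-2}})},
\end{equation}
where $K(h)=\int_0^{\pi/2}(1-h^2\sin^2\theta)^{-1/2}d\theta$. For $0<\delta<1$ put
\begin{equation}\label{tau}
N=\log\frac1\delta,\qquad k=\min\{\ell,\lceil N/\beta\rceil\},\qquad
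\tau(\delta)=\frac1\alpha\sum_{j=0}^{\ell-1}(N-\beta j)_+
=\frac{kN-\beta k(k-1)/2}{\alpha}.
\end{equation}
We prove that $(1+o(1))\tau(\delta)$ products with each of $L$ and $L^T$ suffice
for \eqref{new} as $\delta\to0$. We also prove that every randomized algorithm
needs this many in the worst case, even if $A$ has rank at most $\ell$ and is
known exactly. If $\ell\ge N/\beta$, the count is asymptotic to
\[
\frac{\log^2(1/\delta)}{2\alpha\beta},\qquad\text{and}\qquad
\frac1{2\alpha\beta}\sim\frac{\kappa\log(4\rho)}{2\pi^2}
\quad(\kappa,\rho\to\infty).
\]
Thus no method that only multiplies by $L$ and $L^T$ converges geometrically on
a parameter interval at a rate that depends only on $\kappa$ and $\rho$.

Several ingredients come from earlier work. For $L=I$, the identity behind the
term $\epsilon^2\xi^2$ is the one used for Nystr\"om sketch-and-solve \cite{FTU}.
Exponential convergence of reduced bases built from exact solves goes back to
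\cite{MPT}. Our recursion for $Q$ is an ADI iteration with elliptic shifts of
Zolotarev type \cite{BT,Wachspress}. Nested equidistributed shifts appear in
\cite{DKZ}, and gradually relaxed inner tolerances for ADI in \cite{KF}. The
lower bound uses the reduction of randomized algorithms to Krylov spaces by
random rotations \cite{CDLLN,DEM,Shamir}. What we add is the operation count
$\tau(\delta)$ and a determinant argument showing that it cannot be lowered.

Section \ref{sec2} contains three auxiliary results. The left and right bases
are constructed in Sections \ref{sec3} and \ref{sec4}. Section \ref{sec5} gives
the two-sided algorithm, its error analysis and the matching lower bound.
Examples and concluding remarks follow in Sections \ref{sec6} and \ref{sec7}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ran(\cdot)$ for the
range, $\be_i$ for a coordinate vector, $\preceq$ for the semidefinite order,
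and $x_+=\max\{x,0\}$. For positive definite $H$, let
$\|\bx\|_H=(\bx^TH\bx)^{1/2}$. We assume $A^T\bb\ne\mathbf 0$ and $\|L\|\le1$.
The latter is arranged by rescaling $L$ and $\lambda$, which changes none of
$\bx_\lambda$, $\xi$, $\rho$. We set $M=L^TL$. A product with $M$ means one
product with $L$ followed by one with $L^T$. Arithmetic is exact.

\section{Preliminaries}\label{sec2}
This section contains two lemmas on elliptic nodes and one on vector
polynomials. Let $\sn,\cn,\dn$ be the Jacobi functions of modulus
$h=\sqrt{1-\rho^{-2}}$, and write $K=K(h)\le\pi\rho/2$. Their nome is
$q=e^{-\beta}$. We use the following standard facts
\cite[Chapters 20 and 22]{DLMF}. One has $\cn^2=1-\sn^2$, $\dn^2=1-h^2\sn^2$ and
$\cn u/\dn u=\sn(K-u)$. On $[0,K]$ the function $\sn$ is concave and increases
from $0$ to $1$. For real $u$ and $v$, we have $|\sn u|\le1$,
$1/\rho\le\dn u\le1$, and
\begin{gather}
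\sn(u-v)\sn(u+v)=\frac{\sn^2u-\sn^2v}{1-h^2\sn^2u\,\sn^2v},\qquad
\frac{\dn(u-v)+\dn(u+v)}2=\frac{\dn u\,\dn v}{1-h^2\sn^2u\,\sn^2v},
\label{add}\\
\sqrt h\,|\sn u|=\Theta_q(e^{{\rm i}\pi u/K}),\qquad
\Theta_q(z):=q^{1/4}|1-z|\prod_{a\ge1}\frac{|1-q^{2a}z|^2}{|1-q^{2a-1}z|^2},
\label{prod}\\
\dn u=\frac{\pi}{2K}\Big(1+2\sum_{a\ge1}\frac{\cos(a\pi u/K)}{\cosh(a\beta)}\Big).
\label{four}
\end{gather}

For an integer $j=\sum_a j_a2^a\ge0$ with binary digits $j_a$, let
$\vartheta_j=\sum_aj_a2^{-a-1}$ (the van der Corput sequence). Define
\begin{equation}\label{nodes}
s_j=\sn^2(2K\vartheta_j),\qquad \phi_j(s)=\frac{h(s-s_j)}{1-h^2s_js},\qquad
\Phi_{i,j}=\phi_i\phi_{i+1}\cdots\phi_{j-1},
\end{equation}
with $\Phi_{i,i}=1$. The first lemma bounds every product of consecutive
factors. This will control the propagation of errors from inexact solves.

\begin{lemma}\label{lem:window}
For $0\le i\le j\le k$ and $s\in[0,1]$,
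\[
|\Phi_{0,j}(s)|\le(k+1)^2q^{j/2},\qquad |\Phi_{i,j}(s)|\le(k+1)^4q^{(j-i)/2}.
\]
\end{lemma}
\begin{proof}
Since $|\sn u|\le\sn K$, formula \eqref{prod} gives
$\Theta_q(z)\le\Theta_q(-1)\le2q^{1/4}$ for $|z|=1$. This holds for every
$q\in(0,1)$, because each such number is the nome of some modulus. The identity
$\prod_{\zeta^d=1}(1-x\zeta)=1-x^d$ then yields
\begin{equation}\label{roots}
\prod_{\zeta^d=1}\Theta_q(\zeta z)=\Theta_{q^d}(z^d)\le2q^{d/4}.
\end{equation}
Call a set of $d$ consecutive integers a block if $d$ is a power of two and the
first integer is a multiple of $d$. As $a$ runs over a block,
$e^{2\pi{\rm i}\vartheta_a}$ runs over a rotated copy of the $d$th roots of
unity. Write $s=\sn^2u$. By \eqref{add},
$\phi_a(s)=h\sn(u-2K\vartheta_a)\sn(u+2K\vartheta_a)$. Hence, by \eqref{prod}
and \eqref{roots}, the product of $|\phi_a(s)|$ over a block is at most
$4q^{d/2}$.

The integers in $[0,j)$ split into one block for each nonzero binary digit of
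$j$. There are at most $\log_2(k+1)$ such digits, which proves the first bound.
For $i>0$, let $a$ be the integer in $[i,j]$ divisible by the highest power of
two. This power exceeds both $a-i$ and $j-a$. So each of $[i,a)$ and $[a,j)$
splits into blocks according to the binary digits of its length, and the second
bound follows.
\end{proof}

The next lemma shows that the same rate $\beta$ limits the decay of the
eigenvalues of a scaled Cauchy matrix.

\begin{lemma}\label{lem:cauchy}
Let $u_j=(j-\frac12)K/k$ for $1\le j\le k$, and define $Z\in\R^{k\times k}$ by
\[
Z_{ij}=\frac{\dn u_i\,\dn u_j}{1-h^2\sn^2u_i\,\sn^2u_j}.
\]
For $0\le a<k$, the $(a+1)$st largest eigenvalue of $Z$ is at least
$(k/\rho)e^{-\beta a}$. In particular,
$\det Z\ge(k/\rho)^ke^{-\beta k(k-1)/2}$.
\end{lemma}
\begin{proof}
Let $\bc_0=(1,\dots,1)^T$ and $\bc_a=\sqrt2\,(\cos(a\pi u_j/K))_{j=1}^k$ for
$a\ge1$. By \eqref{add} and \eqref{four},
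\[
Z=\frac{\pi}{2K}\sum_{a\ge0}\frac{\bc_a\bc_a^T}{\cosh(a\beta)}
\succeq\frac1\rho\sum_{a=0}^{k-1}e^{-\beta a}\bc_a\bc_a^T .
\]
The discrete cosine vectors $\bc_0,\dots,\bc_{k-1}$ are orthogonal and have
squared norm $k$.
\end{proof}

We now describe what $T$ matrix--vector products can generate from $k$ starting
vectors.

\begin{definition}
Let $\cv_0=\R^k$, viewed as the constant $\R^k$-valued polynomials in a variable
$\mu$. Suppose $\cv_{i+1}=\cv_i+{\rm span}\{\mu\,\bp^{(i)}(\mu)\}$ with
$\bp^{(i)}\in\cv_i$ for $0\le i<T$, where $\bp^{(i)}=\mathbf 0$ is allowed. Then
$\cv_T$ is called a \emph{$T$-step space}.
\end{definition}

The function
\[
\mu(w)=\tfrac12(1+\kappa^{-2})-\tfrac14(1-\kappa^{-2})(w+w^{-1})
\]
maps the unit circle onto $[\kappa^{-2},1]$ and vanishes at $w=e^{-\alpha}$. For
a vector polynomial $\bp$, let
$\|\bp\|_*^2=\frac1{2\pi}\int_0^{2\pi}\|\bp(\mu(e^{{\rm i}\theta}))\|^2d\theta$.
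Our last lemma says that $k$ linear systems have to share the Chebyshev gain
$e^{-\alpha T}$, however the starting vectors are mixed.

\begin{lemma}\label{lem:det}
Let $\bp_1,\dots,\bp_k$ lie in a $T$-step space, and let
$\bz_1,\dots,\bz_k\in\R^k$. Then
\[
|\det[\bz_1,\dots,\bz_k]|\le e^{\alpha(T+k)}\kappa^{k/2}
\prod_{j=1}^k\|\bz_j-\mu\bp_j\|_* .
\]
\end{lemma}
\begin{proof}
We claim that every minor of a matrix with columns in $\cv_i$ has degree at most
$i$. (In the language of linear systems theory, this bounds the McMillan
degree.) The claim is clear for $i=0$. A column in $\cv_{i+1}$ is an element of
$\cv_i$ plus a multiple of $\mu\bp^{(i)}$. Expand a minor by multilinearity. The
terms in which $\mu\bp^{(i)}$ occurs more than once vanish. Each remaining term
is a minor with columns in $\cv_i$, possibly multiplied by $\mu$. This proves
the claim by induction.

Put $\br_j=\bz_j-\mu\bp_j$ and $f(\mu)=\det[\br_1,\dots,\br_k]$. Since $\bz_j$
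and $\bp_j$ belong to $\cv_T$, a further multilinear expansion gives
$\deg f\le T+k$. Hence $g(w)=w^{T+k}f(\mu(w))$ is a polynomial. We may assume
$f(0)\neq0$. Let $\sigma$ be the Poisson probability measure on the unit circle
for the point $e^{-\alpha}$. Its density with respect to $d\theta/(2\pi)$ is at
most $(1+e^{-\alpha})/(1-e^{-\alpha})=\kappa$. Subharmonicity of $\log|g|$,
Hadamard's inequality and Jensen's inequality give
\[
\log|f(0)|-\alpha(T+k)=\log|g(e^{-\alpha})|
\le\sum_{j=1}^k\int\log\|\br_j(\mu(w))\|\,d\sigma(w)
\le\sum_{j=1}^k\tfrac12\log\big(\kappa\|\br_j\|_*^2\big).\qedhere
\]
\end{proof}

\section{A randomized scheme for the left basis via uniform sampling}\label{sec3}
In this section we construct a matrix $P$ with orthonormal columns such that
\begin{equation}\label{P}
\bb\in\ran(P),\qquad \|A-PP^TA\|\le\epsilon .
\end{equation}
Any basis that meets the Frobenius norm tolerance of \cite{XSB} satisfies
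\eqref{P} once $\bb$ is adjoined. The stopping test of \cite[Algorithm 3.1]{XSB}
can, however, miss that tolerance. For $A=\diag(2\epsilon,0)$ it returns an
empty basis with probability $1/(2\sqrt3)$. We therefore use the test of Halko,
Martinsson and Tropp \cite[Algorithm 4.2]{HMT}, with uniform vectors in place of
Gaussian ones.

\begin{algorithm}[ht]
\caption{Left basis by uniform sampling}\label{alg:P}
{\bf Input:} $A$, $\bb$, a tolerance $\epsilon>0$, and a block size $d$.\\
{\bf Output:} A matrix $P$ with orthonormal columns.
\begin{algorithmic}[1]
\STATE Set $P=\bb/\|\bb\|$.
\STATE Draw a new $\Omega\in\R^{n\times d}$ with independent entries uniform on
$[-\sqrt3,\sqrt3]$, and form $W=(I-PP^T)A\Omega$.
\STATE If every column of $W$ has norm at most $\epsilon/10$, return $P$.
Otherwise append an orthonormal basis of $\ran(W)$ to $P$ and go to step 2.
\end{algorithmic}
\end{algorithm}

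The test is reliable in the following sense.

\begin{theorem}\label{thm:P}
Algorithm \ref{alg:P} terminates, and its output satisfies \eqref{P} with
probability at least $1-\min\{m,n\}10^{-d}$.
\end{theorem}
\begin{proof}
Let $E=(I-PP^T)A$. Each round that does not return lowers $\rank(E)$, and a
round with $E=0$ returns. So there are at most $\min\{m,n\}$ rounds with
$E\ne0$. Condition on the earlier rounds, suppose $\|E\|>\epsilon$, and let
$\bv$ be a leading right singular vector of $E$. Every hyperplane section of the
unit cube has volume at most $\sqrt2$ \cite{Ball}. Hence, for a column
$\boldsymbol\omega$ of $\Omega$, the density of $\bv^T\boldsymbol\omega$ is at
most $1/\sqrt6$. As $\|E\boldsymbol\omega\|\ge\epsilon|\bv^T\boldsymbol\omega|$,
this column passes the test with probability at most $1/10$. The columns are
independent, and a union bound over the rounds completes the proof.
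\end{proof}

\section{A right basis for a GMP from matrix--vector products}\label{sec4}
In this section we are given $F\in\R^{\ell\times n}$ and a nonzero
$\bc\in\ran(F^T)$. We construct one subspace that nearly contains
$(F^TF+\lambda^2M)^{-1}\bc$ for every $\lambda\in[\lambda_-,\lambda_+]$. Let
$\kappa>1$ satisfy
\begin{equation}\label{kappa}
F^TF+\lambda_+^2I\preceq\kappa^2\,(F^TF+\lambda_+^2M).
\end{equation}
Parametrize the interval by $\lambda^2=\lambda_+^2(1-h^2s)$ with $s\in[0,1]$,
and write
\[
H(s)=F^TF+\lambda^2M,\qquad \widehat H(s)=F^TF+\lambda^2I,\qquad H_+=H(0).
\]
Inequality \eqref{kappa} is affine in $\lambda_+^2$ and remains true when
$\lambda_+$ is replaced by $0$. Together with $M\preceq I$, this gives
$\kappa^{-2}\widehat H(s)\preceq H(s)\preceq\widehat H(s)$. We use $\widehat H(s)$
as a preconditioner. After one thin SVD of $F$, its inverse can be applied in
$O(n\ell)$ operations.

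Let $\pi_t$ be the Chebyshev polynomial of degree $t$ for $[\kappa^{-2},1]$,
scaled so that $\pi_t(0)=1$. Its modulus on that interval is at most
$1/\cosh(\alpha t)\le2e^{-\alpha t}$. The preconditioned Chebyshev iteration is
the linear map
\[
B_t(s)=\big(I-\pi_t(\widehat H(s)^{-1}H(s))\big)H(s)^{-1}.
\]
Thus $B_0(s)=0$, and for $t\ge1$ the matrix $B_t(s)$ is a polynomial of degree
$t-1$ in $\widehat H(s)^{-1}H(s)$, multiplied by $\widehat H(s)^{-1}$. Computing
$\bv=B_t(s)\br$ together with $L\bv$ and $M\bv$ takes $t$ products with $M$, and
\begin{equation}\label{cheb}
\|\br-H(s)B_t(s)\br\|_{H(s)^{-1}}\le2e^{-\alpha t}\|\br\|_{H(s)^{-1}}.
\end{equation}
With $N$ and $k$ from \eqref{tau}, let $\Lambda=\log(8\rho^3(k+1)^7)$ and
\begin{equation}\label{steps}
t_*=\Big\lceil\frac{(N-\beta k)_+}{\alpha}\Big\rceil,\qquad
t_j=\Big\lceil\frac{\min\{N,\beta k\}-\beta j+\Lambda}{\alpha}\Big\rceil
\quad(0\le j<k).
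\end{equation}
Note that $t_*>0$ only if $k=\ell<N/\beta$. The construction is stated as
Algorithm \ref{alg:Q}.

\begin{algorithm}[ht]
\caption{Right basis by inexact ADI steps}\label{alg:Q}
{\bf Input:} $F$, $\bc$, $[\lambda_-,\lambda_+]$, $\kappa$, $\delta$, and access
to products with $L$ and $L^T$.\\
{\bf Output:} A matrix $Q$ with orthonormal columns, and $LQ$.
\begin{algorithmic}[1]
\STATE Compute $Y=B_{t_*}(0)F^T$, and set $\br_0=\bc$.
\FOR{$j=0,\dots,k-1$, with $s_j$ from \eqref{nodes},}
\STATE Find $\by_j\in\ran(Y)$ with $Y^T(\br_j-H(s_j)\by_j)=\mathbf 0$.
\STATE Set $\bv_j=\by_j+B_{t_j}(s_j)\big(\br_j-H(s_j)\by_j\big)$.
\STATE Set $\br_{j+1}=h(\lambda_+^2M-s_jH_+)\bv_j$.
\ENDFOR
\STATE Let $Q$ be an orthonormal basis of $\ran([Y,\bv_0,\dots,\bv_{k-1}])$, and
form $LQ$ from the stored products $LY$ and $L\bv_j$.
\end{algorithmic}
\end{algorithm}

Its cost and accuracy are as follows.

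\begin{theorem}\label{thm:Q}
Assume \eqref{kappa}. Algorithm \ref{alg:Q} uses at most
$\tau(\delta)+k(2+\Lambda/\alpha)$ products with $M$. The matrix $Q$ has at most
$k$ columns if $\ell\ge N/\beta$, and at most $2k$ columns otherwise. For every
$s\in[0,1]$,
\[
\min_{\bx\in\ran(Q)}\|\bx-H(s)^{-1}\bc\|_{H(s)}\le
4\rho^3(k+1)^4\delta\,\|H(s)^{-1}\bc\|_{H(s)} .
\]
\end{theorem}
\begin{proof}
Step 1 takes $\ell t_*=kt_*$ products and provides $LY$ and $MY$. Step 3 then
needs no product, and steps 4 and 5 need $t_j$. Since
$(N-\beta k)_++\min\{N,\beta k\}=N$, we have
$t_*+t_j\le(N-\beta j+\Lambda)/\alpha+2$. Summing over $j$ gives the count. The
bound on the number of columns holds because $Y=0$ when $t_*=0$.

For the error, write $|\br|=\|\br\|_{H_+^{-1}}$ and normalize $|\bc|=1$. The
matrix
\[
S=\lambda_+^2MH_+^{-1}=I-F^TFH_+^{-1}
\]
is self-adjoint for the inner product of $|\cdot|$, has spectrum in $[0,1]$, and
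leaves $\ran(F^T)$ invariant. Lemma \ref{lem:window} therefore bounds the
operator norms of the matrices $\Phi_{i,j}(S)$. Moreover
$H(s)=(I-h^2sS)H_+$, and the spectrum of $I-h^2sS$ lies in $[\rho^{-2},1]$. Hence
\begin{equation}\label{equiv}
|\br|\le\|\br\|_{H(s)^{-1}}\le\rho|\br| .
\end{equation}

We first record what $\ran(Y)$ can approximate. Put $\eta=2e^{-\alpha t_*}$. For
$\bff\in\ran(F^T)$, let $\bff'=(I-h^2sS)^{-1}\bff\in\ran(F^T)$ and
$\by=B_{t_*}(0)\bff'\in\ran(Y)$. Then
$\bff-H(s)\by=(I-h^2sS)(\bff'-H_+\by)$, so \eqref{cheb} gives
\begin{equation}\label{Y}
\min_{\by\in\ran(Y)}|\bff-H(s)\by|\le\eta|\bff'|\le\rho^2\eta|\bff| .
\end{equation}
From \eqref{steps} and $\beta(k-1)<N$ we also have
\begin{equation}\label{budget}
\eta q^k\le2\delta,\qquad e^{-\alpha t_j}\le e^{-\Lambda},\qquad
e^{-\alpha t_j}\eta q^j\le2e^{-\Lambda}\delta .
\end{equation}

Next we bound the inner residuals $\bw_j=\br_j-H(s_j)\bv_j$. Let
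$\varepsilon_j=q^{j/2}|\bw_j|$. Step 5 says that
$\br_{j+1}=\phi_j(S)H(s_j)\bv_j=\phi_j(S)(\br_j-\bw_j)$. Consequently
$\br_j=\bff_j-\bg_j$, where
\[
\bff_j=\Phi_{0,j}(S)\bc\in\ran(F^T),\qquad \bg_j=\sum_{i<j}\Phi_{i,j}(S)\bw_i .
\]
By Lemma \ref{lem:window}, for $0\le j\le k$,
\begin{equation}\label{fg}
q^{j/2}|\bff_j|\le(k+1)^2q^j,\qquad
q^{j/2}|\bg_j|\le(k+1)^4\sum_{i<j}\varepsilon_i .
\end{equation}
The vector $\by_j$ minimizes $\|\br_j-H(s_j)\by\|_{H(s_j)^{-1}}$ over $\ran(Y)$.
So \eqref{cheb}, \eqref{equiv} and \eqref{Y} imply
$|\bw_j|\le2e^{-\alpha t_j}\rho\,(\rho^2\eta|\bff_j|+|\bg_j|)$. With
\eqref{budget} and \eqref{fg} this becomes
\[
\varepsilon_j\le4\rho^3(k+1)^4e^{-\Lambda}\Big(\delta+\sum_{i<j}\varepsilon_i\Big)
=\frac{\delta+\sum_{i<j}\varepsilon_i}{2(k+1)^3}.
\]
By induction, $\varepsilon_j\le\delta/(k+1)^3$ for all $j<k$. Thus
$\sum_{j<k}\varepsilon_j\le\delta/(k+1)^2$.

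Finally, fix $s\in[0,1]$ and let $a_j=(1-h^2s_j^2)/(1-h^2s_js)$. Multiplying out
verifies the identity
\[
1-h^2s_jz=a_j(1-h^2sz)+\phi_j(s)\,h(z-s_j).
\]
Substitute $z=S$ and apply both sides to $H_+\bv_j$. The result is
$\br_j-\bw_j=a_jH(s)\bv_j+\phi_j(s)\br_{j+1}$. Multiply by $\Phi_{0,j}(s)$ and
sum over $j<k$. For $\bx=\sum_{j<k}\Phi_{0,j}(s)a_j\bv_j$ we obtain
\[
\bc-H(s)\bx=\Phi_{0,k}(s)(\bff_k-\bg_k)+\sum_{j<k}\Phi_{0,j}(s)\bw_j .
\]
Choose $\by\in\ran(Y)$ by \eqref{Y} for $\bff=\Phi_{0,k}(s)\bff_k$. Lemma
\ref{lem:window}, \eqref{budget} and \eqref{fg} give
\[
|\bc-H(s)(\bx+\by)|\le\rho^2(k+1)^4\eta q^k
+\big((k+1)^6+(k+1)^2\big)\sum_{j<k}\varepsilon_j\le4\rho^2(k+1)^4\delta .
\]
The assertion follows from \eqref{equiv}, since
$\|\bx+\by-H(s)^{-1}\bc\|_{H(s)}=\|\bc-H(s)(\bx+\by)\|_{H(s)^{-1}}$ and
$\|H(s)^{-1}\bc\|_{H(s)}\ge|\bc|=1$.
\end{proof}

\section{Tikhonov regularization via two-sided randomized GSVD}\label{sec5}
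In this section we combine the two bases, bound the error of the regularized
solution, and show that the number of products with $L$ is asymptotically
optimal.

\subsection{The algorithm}
Algorithm \ref{alg:main} applies to overdetermined and underdetermined problems
alike. It does not use $A$ after step 1.

\begin{algorithm}[ht]
\caption{Two-sided randomized GSVD on a parameter interval}\label{alg:main}
{\bf Input:} $A$, $L$, $\bb$, $[\lambda_-,\lambda_+]$, tolerances $\epsilon$ and
$\delta$, a block size $d$, and a bound $\kappa$.\\
{\bf Output:} A reduced GSVD that gives $\bx_\lambda^R$ for every
$\lambda\in[\lambda_-,\lambda_+]$.
\begin{algorithmic}[1]
\STATE Compute $P\in\R^{m\times\ell}$ by Algorithm \ref{alg:P}. Form $F=P^TA$
and $\bc=F^TP^T\bb$.
\STATE Compute $Q$ and $LQ$ by Algorithm \ref{alg:Q}.
\STATE Compute the GSVD of $\{FQ,LQ\}$ and use it to evaluate \eqref{xR}.
\end{algorithmic}
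\end{algorithm}

\subsection{Choice of the bound $\kappa$}
If $L$ has full column rank, \eqref{kappa} holds for every $F$ as soon as
$\kappa\ge\|L^\dag\|$. This equals ${\rm cond}(L)$ when $\|L\|=1$. For a general
$L$, suppose that $\{F,L\}$ is a GMP, as the proof of \eqref{old} also requires.
Let $\xi_+$ and $\ca_+$ denote $\xi$ and $\ca$ at $\lambda=\lambda_+$. Then
$F^TF\preceq H_+$ and $I\preceq\xi_+^2H_+$, so \eqref{kappa} holds whenever
\[
\kappa^2\ge1+\lambda_+^2\xi_+^2 .
\]
Under \eqref{P} we have $H_+\succeq(\|\ca_+^\dag\|^{-2}-\epsilon^2)I$. Hence, if
$2\epsilon^2\|\ca_+^\dag\|^2\le1$, then $\{F,L\}$ is a GMP and
$\kappa^2=1+2\lambda_+^2\|\ca_+^\dag\|^2$ is admissible. The null space of $L$
need not be known.

\subsection{Error analysis}
\subsubsection{Upper bound}
The following theorem replaces \eqref{old}.

\begin{theorem}\label{thm:upper}
Let $\{A,L\}$ be a GMP with arbitrary $m$ and $n$. Suppose that $P$ satisfies
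\eqref{P}, which in Algorithm \ref{alg:main} happens with probability at least
$1-\min\{m,n\}10^{-d}$, and that \eqref{kappa} holds for $F=P^TA$. Then, for all
$\lambda\in[\lambda_-,\lambda_+]$,
\begin{equation}\label{main}
\frac{\|\bx_\lambda^R-\bx_\lambda\|}{\|\bx_\lambda\|}\le
\epsilon^2\xi^2+4\rho^3(k+1)^4\,\delta\,\xi\nu_\lambda,
\end{equation}
with $\xi$ and $\nu_\lambda$ as in \eqref{xi}. The number of products with each
of $L$ and $L^T$ is at most
\[
\tau(\delta)+k\Big(2+\frac{\log(8\rho^3(k+1)^7)}{\alpha}\Big).
\]
\end{theorem}
\begin{proof}
Let $H=F^TF+\lambda^2M$, $\bar\bx=H^{-1}\bc$ and $E=(I-PP^T)A$. Then
$\|H^{-1}\|=\xi^2$. We estimate $\bar\bx-\bx_\lambda$ and
$\bx_\lambda^R-\bar\bx$ in turn.

Since $\bb\in\ran(P)$, we have $\bc=A^T\bb=(H+E^TE)\bx_\lambda$. Therefore
\[
\|\bar\bx-\bx_\lambda\|=\|H^{-1}E^TE\bx_\lambda\|\le\epsilon^2\xi^2\|\bx_\lambda\| .
\]

The vector \eqref{xR} minimizes $\|F\bx-P^T\bb\|^2+\lambda^2\|L\bx\|^2$ over
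$\ran(Q)$. This functional equals
$\|\bx-\bar\bx\|_H^2+\|\bb\|^2-\|\bar\bx\|_H^2$. It is nonnegative at $\bar\bx$,
so $\|\bar\bx\|_H\le\|\bb\|$. Theorem \ref{thm:Q} now gives
\[
\|\bx_\lambda^R-\bar\bx\|\le\xi\|\bx_\lambda^R-\bar\bx\|_H
\le4\rho^3(k+1)^4\delta\,\xi\|\bb\| .
\]
Adding the two estimates proves \eqref{main}. The count is that of Theorem
\ref{thm:Q}.
\end{proof}

\begin{remark}
We have $\xi\ge\|\ca^\dag\|$ and $\|\ca^\dag\|\nu_\lambda\ge1$. So the first term
in \eqref{old} is at least $3\epsilon\xi$, and the first term in \eqref{main} is
at most one ninth of its square. Adjoining $\bb$ to $P$ increases neither $\xi$
nor $\|A-PP^TA\|$. The factor $4\rho^3(k+1)^4$ is absorbed at lower-order cost
in Corollary \ref{cor}.
\end{remark}

\subsubsection{Lower bound}
We compare Algorithm \ref{alg:main} with all methods of the following kind.

\begin{definition}
A \emph{$T$-product algorithm} receives $A$, $\bb$, $\lambda_\pm$ and $\kappa$
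explicitly. It makes at most $T$ products with $L$ and at most $T$ with $L^T$,
chosen adaptively and possibly at random. It then returns a function
$\lambda\mapsto\hat\bx_\lambda$. All other computation is free. The output is
\emph{$\delta$-accurate} if
\begin{equation}\label{acc}
\|\hat\bx_\lambda-\bx_\lambda\|\le\delta\,\|\ca^\dag\|\,\|\bb\|
\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].
\end{equation}
\end{definition}

Condition \eqref{acc} is \eqref{new} with $\epsilon=0$. It follows from a
relative error of at most $\delta$ in either the Euclidean norm or the norm
$\|\ca\,\cdot\|$. The next theorem therefore covers both of these criteria.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $\rho>1$, $\ell\ge1$ and $0<\delta<1$, and suppose that
\begin{equation}\label{Tsmall}
T<\tau(\delta)-k\Big(1+\frac{\log(8\kappa^{5/2}\rho^2\sqrt k)}{\alpha}\Big).
\end{equation}
Put $n=14k(T+2)^2(2T+k)$. For every $T$-product algorithm there are
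$A\in\R^{k\times n}$, $\bb\in\R^k$, and $L\in\R^{n\times n}$ with singular
values in $[1/\kappa,1]$, on which the output is $\delta$-accurate with
probability at most $1/10$.
\end{theorem}
\begin{proof}
We construct a random instance and bound the success probability of an arbitrary
deterministic algorithm. Averaging over the random choices of the algorithm then
gives the theorem.

\emph{The instance.} Let $J=T+2$ and $n_0=14kJ(2T+k)$, and write
$\R^n=(\R^{n_0})^J$. Regard $\R^k$ as the span of the first $k$ coordinates of
$\R^{n_0}$, and let $\mathcal C=(\R^k)^J\subset\R^n$. Let
$\mu_a=\mu(e^{{\rm i}\pi(a-1/2)/J})$ for $1\le a\le J$, and let $D$ act on the
$a$th block as multiplication by $\sqrt{\mu_a}$. For an $\R^k$-valued polynomial
$\bp$, put
\[
\iota(\bp)=J^{-1/2}(\bp(\mu_1),\dots,\bp(\mu_J))\in\mathcal C .
\]
Then $D^2\iota(\bp)=\iota(\mu\bp)$. Gauss--Chebyshev quadrature is exact up to
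degree $2J-1$, so $\|\iota(\bp)\|=\|\bp\|_*$ if $\deg\bp\le T+1$. The matrix
$C=[\iota(\be_1),\dots,\iota(\be_k)]$ satisfies $C^TC=I$ and
$C^TD^{-2}C=\chi I$, where $\chi=J^{-1}\sum_a\mu_a^{-1}\le\kappa^2$.

Let $U$ and $V$ be independent Haar orthogonal matrices of order $n$. With $u_i$
and $Z=[\bz_1,\dots,\bz_k]$ from Lemma \ref{lem:cauchy}, set
\[
L=UDV^T,\quad \Gamma=\lambda_+\diag\Big(\frac{\cn u_i}{\sn u_i}\Big),\quad
A=\chi^{-1/2}\Gamma(VC)^T,\quad
b_i=\frac{\chi^{1/2}\lambda_+\dn u_i}{\sn u_i\,\cn u_i}.
\]
Since $AM^{-1}A^T=\Gamma^2$,
\[
\bx_\lambda=M^{-1}A^T(\Gamma^2+\lambda^2I)^{-1}\bb
=\chi^{-1/2}VD^{-2}C\,\Gamma(\Gamma^2+\lambda^2I)^{-1}\bb .
\]
Take $\lambda_j=\lambda_+\dn u_j\in[\lambda_-,\lambda_+]$. Then
$\Gamma_{ii}^2+\lambda_j^2=\lambda_+^2(1-h^2\sn^2u_i\sn^2u_j)/\sn^2u_i$, and so
\begin{equation}\label{path}
\dn(u_j)\,V^T\bx_{\lambda_j}=D^{-2}\iota(\bz_j),\qquad 1\le j\le k .
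\end{equation}
Concavity gives $\sn u\ge u/K$ on $[0,K]$, whence
$b_i=\chi^{1/2}\lambda_+/(\sn u_i\,\sn(K-u_i))\le4k\kappa\lambda_+$. Also
$\|\ca^\dag\|\le\kappa/\lambda_-$. A $\delta$-accurate output thus satisfies
\begin{equation}\label{small}
\|\hat\bx_{\lambda_j}-\bx_{\lambda_j}\|\le4\kappa^2\rho k^{3/2}\delta,
\qquad 1\le j\le k .
\end{equation}

\emph{The space reached by the algorithm.} Draw $2T+k$ independent standard
Gaussian vectors in $\R^n$. Let $\cg_a\subset\R^{n_0}$ be the span of their
$a$th blocks, and let $\cg=\cg_1\times\dots\times\cg_J$. This space contains all
the Gaussian vectors and is invariant under $D$.

We generate $U$ and $V$ while the algorithm runs. At any time, $V$ has been
revealed on a subspace $\mathcal X$ and $U$ on a subspace $\mathcal Y$. Given the
history, their restrictions to the orthogonal complements are independent
uniformly distributed isometries. Initially $\mathcal X=\ran(C)$, which
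determines $A$, and $\mathcal Y=\{\mathbf 0\}$.

A query $L\bx$ is answered in two stages. If $\bx\notin V\mathcal X$, then $V^T$
maps the normalized component of $\bx$ orthogonal to $V\mathcal X$ to a uniform
unit vector of $\mathcal X^\perp$. We realize this vector as the normalized
projection onto $\mathcal X^\perp$ of an unused Gaussian vector, and we add that
Gaussian vector to $\mathcal X$. Now $V^T\bx\in\mathcal X$. In the second stage
we reveal $U(DV^T\bx)$ using independent auxiliary randomness, and add $DV^T\bx$
to $\mathcal Y$. A query $L^T\by$ is answered in the same way, with the roles of
$(V,\mathcal X)$ and $(U,\mathcal Y)$ exchanged. At the end we apply the first
stage to the $k$ vectors $\hat\bx_{\lambda_j}$ and complete $U$ and $V$
uniformly. Every step samples from the correct conditional law, so the instance
and the run have the correct joint distribution. At most $2T+k$ Gaussian vectors
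are used.

We claim that after $i$ products with $L$ there is an $i$-step space $\cv_i$
with
\begin{equation}\label{inv}
\mathcal X+D\mathcal Y\subset\iota(\cv_i)+\cg .
\end{equation}
This holds initially. Adding one of the Gaussian vectors to $\mathcal X$ or
$\mathcal Y$ preserves it. In a product $L\bx$, we have
$V^T\bx\in\iota(\bp)+\cg$ for some $\bp\in\cv_i$. The space $D\mathcal Y$ gains
the vector $D^2V^T\bx\in\iota(\mu\bp)+\cg$, so we may take
$\cv_{i+1}=\cv_i+{\rm span}\{\mu\bp\}$. In a product $L^T\by$, the space
$\mathcal X$ gains $DU^T\by$, which already lies in $D\mathcal Y$. This proves
\eqref{inv}. Hence there are $\bp_1,\dots,\bp_k$ in one $T$-step space such that
\begin{equation}\label{out}
\dn(u_j)\,V^T\hat\bx_{\lambda_j}\in\iota(\bp_j)+\cg .
\end{equation}

\emph{Removal of the random directions.} Let $\Pi_a$ be the orthogonal projector
onto $\cg_a$. By rotation invariance, the expectation of
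$\sum_{a\le J}\sum_{i\le k}\|\Pi_a\be_i\|^2$ is $Jk(2T+k)/n_0=1/14$. By Markov's
inequality, this sum is at most $3/4$ with probability at least $9/10$. On that
event,
\begin{equation}\label{angle}
{\rm dist}(\bv,\cg)\ge\|\bv\|/2\qquad\text{for all }\bv\in\mathcal C .
\end{equation}

Suppose that \eqref{angle} holds and the output is $\delta$-accurate. From
\eqref{path}, \eqref{small}, \eqref{out} and $\dn u_j\le1$, we get
\[
\|\bz_j-\mu\bp_j\|_*=\|\iota(\bz_j)-D^2\iota(\bp_j)\|
\le\|D^{-2}\iota(\bz_j)-\iota(\bp_j)\|\le8\kappa^2\rho k^{3/2}\delta,
\]
where we used $\deg\bp_j\le T$ and $\|D\|\le1$. Lemmas \ref{lem:cauchy} and
\ref{lem:det} now yield
\[
(k/\rho)^ke^{-\beta k(k-1)/2}\le\det Z\le
e^{\alpha(T+k)}\big(8\kappa^{5/2}\rho k^{3/2}\delta\big)^k .
\]
Taking logarithms gives
$\alpha(T+k)\ge\alpha\tau(\delta)-k\log(8\kappa^{5/2}\rho^2\sqrt k)$, contrary to
\eqref{Tsmall}. So the algorithm can succeed only when \eqref{angle} fails.
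\end{proof}

Appending zero rows to $A$ and $\bb$ gives the same lower bound for $m\ge n$.

To combine the two theorems, consider all problems, of all dimensions, with
$\rank(A)\le\ell$, $\|L\|\le1$ and
$A^TA+\lambda_+^2I\preceq\kappa^2(A^TA+\lambda_+^2M)$. Let $T^*(\delta)$ be the
least $T$ for which some $T$-product algorithm is $\delta$-accurate with
probability at least $1/2$ on each of them.

\begin{corollary}\label{cor}
Fix $\kappa>1$ and $\rho>1$. As $N=\log(1/\delta)\to\infty$, uniformly in
$\ell\ge1$,
\begin{equation}\label{sharp}
T^*(\delta)=\Big(1+O\Big(\frac{\log N}{N}\Big)\Big)\tau(\delta).
\end{equation}
Under the hypotheses of Theorem \ref{thm:upper}, Algorithm \ref{alg:main} with
tolerance $\delta N^{-5}$ achieves \eqref{new} for all large $N$, and its number
of products is bounded by an expression of the same form.
\end{corollary}
\begin{proof}
Since $\beta(k-1)<N$, we have $\tau(\delta)\ge kN/(2\alpha)$ and $k=O(N)$. The
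instances of Theorem \ref{thm:lower} belong to the class, so
$T^*(\delta)\ge\tau(\delta)-O(k\log N)$.

Put $\delta'=\delta N^{-5}$, and let $k'$ be the corresponding value of $k$. For
large $N$,
\[
k'\le2k,\qquad 4\rho^3(k'+1)^4\delta'\le\delta,\qquad
\tau(\delta')\le\tau(\delta)+5k'\alpha^{-1}\log N .
\]
Theorem \ref{thm:upper} then gives \eqref{new} with at most
$\tau(\delta)+O(k\log N)$ products. If $A$ is given and has rank at most $\ell$,
choose $F\in\R^{\ell\times n}$ with $F^TF=A^TA$, and let $\bc=A^T\bb$. Minimize
\eqref{tik} over the space $\ran(Q)$ from Theorem \ref{thm:Q} with tolerance
$\delta'$. As $\|\ca\bx_\lambda\|\le\|\bb\|$, the result satisfies \eqref{acc},
at the same cost.
\end{proof}

\begin{remark}
The size of the reduced problem is also essentially minimal. In \eqref{path},
the $(a+1)$st singular value of $D^{-2}CZ$ is at least $(k/\rho)e^{-\beta a}$ by
Lemma \ref{lem:cauchy}. Suppose that $\delta$-accurate outputs span a space of
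dimension $a<k$. Then \eqref{small} and the Eckart--Young theorem give
$(k/\rho)e^{-\beta a}\le4\kappa^2\rho k^2\delta$, that is,
$a\ge(N-\log(4\kappa^2\rho^2k))/\beta$. For $\ell\ge N/\beta$, Algorithm
\ref{alg:main} is therefore asymptotically optimal both in the number of
products and in the number of columns of $Q$.
\end{remark}

\section{Examples}\label{sec6}
The three examples below can be checked by hand.

\begin{example}\label{ex1}
Let $A=\be_1\be_1^T\in\R^{m\times n}$ and $\bb=\be_1$, and let $L$ be one half of
the $(n-1)\times n$ first difference matrix. Then $\bx_\lambda=(1,\dots,1)^T$ for
all $\lambda$, because this vector makes \eqref{tik} zero. Both algorithms of
\cite{XSB} have $\ran(Q)\subset\ran(A^T)={\rm span}\{\be_1\}$. Their relative
error is therefore at least $\sqrt{1-1/n}$, for all $\epsilon$ and $\lambda$. In
Algorithm \ref{alg:main} we have $P=\be_1$ and $A=PP^TA$, so the error tends to
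zero with $\delta$.
\end{example}

\begin{example}
Let $A=[1,\epsilon]^T$, $L=Q=1$ and $\bb=P=\be_1$. Then \eqref{P} holds,
$x_\lambda^R=1/(1+\lambda^2)$ and $x_\lambda=1/(1+\epsilon^2+\lambda^2)$. The
relative error equals $\epsilon^2/(1+\lambda^2)=\epsilon^2\xi^2$. So the first
term of \eqref{main} cannot be lowered under hypothesis \eqref{P}.
\end{example}

\begin{example}
Let $\kappa=3$ and $\rho=\sqrt2$, so that $\alpha=\log2$ and $\beta=\pi$. For one
value of $\lambda$, \eqref{cheb} shows that $N/\log2+O(1)$ products suffice. For
the whole interval and $\ell\ge N/\pi$, Corollary \ref{cor} gives
$T^*(\delta)\sim N^2/(2\pi\log2)$. The quadratic growth thus occurs already for a
well-conditioned $L$ and a short interval. Running $k$ Chebyshev iterations to
full accuracy would take asymptotically twice as many products.
\end{example}

\section{Concluding remarks}\label{sec7}
We have modified the two-sided randomized GSVD so that its error is quadratic in
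the sampling tolerance and the part due to $L$ can be made arbitrarily small on a
whole parameter interval. The number of products with $L$ is optimal, with the
exact leading constant, for every sketch size. The lower bound treats $L$ as a
black box, and it does not apply when the structure of $L$ permits direct solves.
The lower-order terms have not been optimized and can dominate at moderate
accuracy. We have not tested the algorithm numerically or analyzed its rounding
errors.

\end{document}
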